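# An Alternating Method with Polynomially Many Steps for Stochastic Linear Programming with Complete Fixed Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi's alternating method solves a stochastic linear program with simple recourse through a sequence of linear subprograms and $m$-dimensional convex subprograms, where $m$ is the dimension of the random demand. It stops after finitely many steps if the demand has compact support. We show that a different choice of the linear subprograms gives an exact solution in $O(m^3(m+k)\log(m+n))$ steps, where $n$ and $k$ are the numbers of first-stage variables and equations. This holds for all real data and every distribution with finite mean, provided the problem has an optimal solution and the convex subprograms are solved exactly, with multipliers. A polynomial bound depending only on the dimensions also holds for complete fixed recourse with a deterministic technology matrix, where the expected recourse cost need not be separable.

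The rule behind these bounds is expensive to evaluate unless $m$ and $k$ are fixed. For integer matrices we give a second rule which needs only polynomial work outside the subprograms. Its number of steps is polynomial in $m$, $k$ and the logarithm of a bound on the subdeterminants.

## 1. Introduction

We consider the two-stage stochastic linear program

$$\begin{aligned}\min\quad & cx+E\,Q(\xi-Tx,q)\\ \text{s.t.}\quad & Ax=b,\quad x\ge 0\end{aligned}\tag{SLP}$$

with

$$Q(u,q)=\min\{qy \mid Wy=u,\ y\ge 0\}.\tag{RP}$$

The matrices $A$, $T$, $W$ are deterministic, of sizes $k\times n$, $m\times n$, $m\times\nu$, with $k,m\ge1$. The pair $(\xi,q)$ is random. A plan $x$ produces the output $w=Tx$. Once the demand $\xi$ is known, the discrepancy $\xi-w$ is repaired by activities $y$ at prices $q$. Simple recourse is the case in which $W=(I,-I)$ and $q=(q^+,q^-)$ is constant, with $q^++q^-\ge0$.

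Put $\phi(w)=E\,Q(\xi-w,q)$ and $X=\{x\mid Ax=b,\ x\ge0\}$. The problem becomes

$$\min\{f(x)=cx+\phi(Tx)\mid x\in X\}.\tag{EDP}$$

Write $B=\binom{A}{T}$ and $d=m+k$. We assume throughout:

- **(H1)** Almost surely $Q(\cdot,q)$ is finite on $\mathbb R^m$, and $Q(\xi-w,q)$ is integrable for every $w$.
- **(H2)** (EDP) has an optimal solution.
- **(H3)** $B$ has rank $d$.

By (H1), $W$ has rank $m$ and $\phi$ is finite and convex. For simple recourse, (H1) holds whenever $\xi$ has a finite mean. Assumption (H3) can always be arranged (Remark 2.9).

Qi [14] proposed to solve the simple recourse problem without discretizing the distribution. His method alternates between a linear subprogram, in which $w$ is fixed, and a convex subprogram, in which all but $d$ activities are zero. His Theorem 4.1 states that it stops in finitely many steps when $\xi$ has compact support. The proof bounds the number of steps by $\binom nd$, and runs of length $\Omega(n^{\lfloor (k+1)/2\rfloor})$ do occur for $m=1$ and fixed $k$ (Remark 4.4).

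Later work gives bounds for related methods and for special cases.

- Techniques for LP-type problems apply under suitable nondegeneracy assumptions. Clarkson's method [4] uses an expected $O(d\log n)$ subproblems, but these have of the order of $d^2$ activities. With subproblems of about the size of a basis, the bounds in [7] [13] are subexponential.
- For separable convex objectives there are polynomial approximation algorithms [3] [10].
- Végh [17] obtains exact solutions for separable convex costs on networks with a strongly polynomial number of oracle calls. Besides restricted problems, he needs a further oracle which measures the error of a trial solution.
- Cui, Li and Miao [5] solve separable quadratic problems exactly, with an operation count depending only on the integer constraint matrix.
- Cutting plane methods find exact minimizers when these are rational and of bounded size [8] [11]. For a continuous distribution this need not be the case.
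- Linear programming has recently been shown to be strongly polynomial; see [12] and the work of OpenAI discussed there. This handles finite distributions, at a cost that grows with the number of scenarios.

We know of no earlier polynomial, distribution-free bound on the number of Qi's subprograms, even for simple recourse.

We keep both subprograms and change the rule which selects the next $w$. The distribution is accessed only by solving convex subprograms exactly, with multipliers. Under (H1)–(H3), Theorem 4.1 bounds the number of steps by

$$O\big(m^3(m+k)\log n\big)\quad\text{for simple recourse,}$$

$$O\big(m^3(m+k)\log n+m^5\log\nu\big)\quad\text{in general.}$$

These bounds involve neither the numerical data nor the distribution. The rule itself is expensive unless $m$ and $k$ are fixed.

If $B$ and $W$ are integral, with subdeterminants bounded by $\Delta$, a second rule needs only polynomial work outside the subprograms. It varies the whole right-hand side of the linear subprogram. By Theorem 4.2 it takes $O(m^3d^3\log(d\Delta))$ steps, whatever $n$, $b$, $c$ and the distribution may be.

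The main observation is the following. A convex subprogram which fails to solve (EDP) yields a hyperplane separating its feasible outputs from the optimal output. This hyperplane depends on the distribution. We show that it is a positive combination of hyperplanes, each still weakly separating, from a finite family which does not depend on the distribution.

The proof uses conformal decomposition [16] and an exchange inequality which is classical for separable functions (see [5] [10]). Finite sets of directions that are independent of the scenarios occur in the work of Hemmecke and Schultz [9]. The two rules use centerpoint cuts [2] [15], and the ellipsoid method [8] with Frank–Tardos rounding [6]. In [5] that rounding is applied to the coefficients of a quadratic objective; here it is applied to subgradients.

Section 2 treats the subprograms, their solvability and the separation property. Section 3 states the two algorithms, and Section 4 bounds their numbers of steps.

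## 2. Subprograms

A *basis* is a set $\ell$ of $d$ column indices such that $B_\ell$ is nonsingular. It is *dual feasible* if $c_\ell B_\ell^{-1}B\le c$.

**Definition 2.1** For $u\in\mathbb R^d$, the *linear subprogram* $L(u)$ is

$$\min\{cx\mid Bx=u,\ x\ge0\}.$$

An *optimal basis* of $L(u)$ is a dual feasible basis $\ell$ with $B_\ell^{-1}u\ge0$. ∎

For $u=(b,w)$ this is Qi's subprogram $L(w)$, without the constant $\phi(w)$. If $x^*$ solves (EDP), it also solves $L(b,Tx^*)$, so the dual constraints are consistent. Hence every feasible $L(u)$ has an optimal basis.

**Definition 2.2** For a set $\ell$ of $d$ indices, the *convex subprogram* $C(\ell)$ is

$$\min\{f(x)\mid x\in X,\ x_i=0\text{ for }i\notin\ell\}.$$

We call $\ell$ an *optimal support* if some feasible point of $C(\ell)$ solves (EDP). ∎

Let $\ell$ be a dual feasible basis, and write $c_\ell B_\ell^{-1}=(\eta,\pi)$ with $\pi\in\mathbb R^m$. In the variable $w=Tx$, the subprogram $C(\ell)$ reads

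$$\min\{\eta b+\pi w+\phi(w)\mid w\in\sigma_\ell\},\qquad \sigma_\ell=\Big\{w\ \Big|\ B_\ell^{-1}\tbinom bw\ge0\Big\}.\tag{2.1}$$

We call $\sigma_\ell$ the *cell* of $\ell$. Suppose $\bar x$ solves $C(\ell)$, and let $\bar w=T\bar x$. By the optimality conditions there is $\theta\in\partial\phi(\bar w)$ such that $p=\pi+\theta$ satisfies

$$p(w-\bar w)\ge0\qquad\text{for all }w\in\sigma_\ell.\tag{2.2}$$

We call such a $p$ a *slope* of $C(\ell)$. Dual feasibility gives $cx\ge\eta b+\pi Tx$ on $X$, with equality at $\bar x$. Therefore

$$f(x)\ge f(\bar x)+p(Tx-\bar w)\qquad\text{for all }x\in X.\tag{2.3}$$

To *solve* $C(\ell)$ will mean to obtain $\bar x$, $f(\bar x)$ and a slope $p$. Any choice is allowed when these are not unique. If $\lambda$ is a multiplier vector of (2.1), the last $m$ components of $\lambda B_\ell^{-1}$ form a slope. If $\phi$ is differentiable, then $p=\pi+\nabla\phi(\bar w)$.

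We next construct the finite families of directions. Let $S$ be a finite family of linear forms on a finite-dimensional space $E$, with no common zero except $0$. A vector $z\ne0$ is *elementary* for $S$ if the common zero set of those forms which vanish at $z$ is the line $\mathbb Rz$. There are finitely many such lines. A vector $z'$ *conforms* to $z$ if $s(z')$ lies in the closed interval between $0$ and $s(z)$ for every $s\in S$.

**Lemma 2.3** (Rockafellar [16]) Every $z\in E$ is a sum of at most $\dim E$ elementary vectors which conform to $z$.

**Proof** Consider the vectors $z'$ such that each $s(z')$ is zero or has the sign of $s(z)$. They form a pointed polyhedral cone containing $z$, and its extreme rays are elementary. Apply Carathéodory's theorem. No cancellation occurs in any form, so every term conforms to $z$. ∎

**Definition 2.4** In each of the following subsets of $\mathbb R^m$ we keep one nonzero representative of each line.

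1. $\mathcal A$ consists of the row vectors $a$ which are elementary for the forms $a\mapsto aW_i$, where the $W_i$ are the columns of $W$. Put $\alpha=|\mathcal A|$.
2. $\mathcal E$ consists of the nonzero vectors $Tz$, where $z\in\ker A$ is elementary for the following forms on $\ker A$:
$$z\mapsto z_i\quad(1\le i\le n),\qquad z\mapsto aTz\quad(a\in\mathcal A).\tag{2.4}$$
3. $\mathcal N$ consists of the row vectors $g$ which are elementary for the forms $g\mapsto gh$, $h\in\mathcal E$. ∎

By (H3), $T(\ker A)=\mathbb R^m$. Thus $\mathcal E$ spans $\mathbb R^m$ by Lemma 2.3, and part 3 makes sense. All three sets depend only on $A$, $T$ and $W$. In general $\alpha\le\binom{\nu}{m-1}$. For simple recourse, $\mathcal A$ consists of the unit vectors and $\alpha=m$.

**Lemma 2.5** We have $|\mathcal E|\le n^d(\alpha+1)^{m-1}$ and $|\mathcal N|\le|\mathcal E|^{m-1}$. If $B$ and $W$ are integral, with all subdeterminants at most $\Delta$ in absolute value, then every member of $\mathcal E$ is a multiple of an integer vector $h$ with $\|h\|_1\le(m\Delta)^m$.

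**Proof** Let $z$ be elementary for (2.4), with support $I$ and $Tz\ne0$. The vectors $a\in\mathcal A$ with $aTz=0$ span a space of dimension $s\le m-1$. Choose a basis $a^1,\dots,a^s$ among them. Then $\mathbb Rz$ is the set of vectors $z'$ supported in $I$ which satisfy

$$Az'=0,\qquad a^1Tz'=\dots=a^sTz'=0.\tag{2.5}$$

Hence $|I|\le k+s+1\le d$. There are at most $n^d$ choices of $I$ and at most $(\alpha+1)^{m-1}$ choices of $\{a^1,\dots,a^s\}$. This proves the first bound. A member of $\mathcal N$ is determined by $m-1$ independent members of $\mathcal E$ orthogonal to it, which proves the second.

In the integral case, take the entries of each $a\in\mathcal A$ to be signed minors of $W$ of order $m-1$. Select $|I|-1$ rows of (2.5) which are independent on the columns $I$, and scale $z$ to be their vector of signed maximal minors. Up to sign, $(Tz)_i$ is the determinant obtained by appending row $i$ of $T$ to these rows. Expanding each row $a^rT$ in the rows of $T$ gives $|(Tz)_i|\le(m\Delta)^s\Delta$. Now sum over $i$. ∎

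The next theorem is the only place where we use the form of $\phi$ beyond its convexity. It takes the place of separability.

**Theorem 2.6** Let $x,x'\in X$, and let $z\in\ker A$ conform to $x'-x$ with respect to (2.4). Then $x+z$ and $x'-z$ belong to $X$, and

$$f(x+z)+f(x'-z)\le f(x)+f(x').\tag{2.6}$$

**Proof** Both new points satisfy the equations and lie coordinatewise between $x$ and $x'$, so they belong to $X$. Put $w=Tx$, $\delta=T(x'-x)$ and $h=Tz$. For every real multiple $a$ of a member of $\mathcal A$, the number $ah$ lies between $0$ and $a\delta$. In particular,

$$ah\le(a\delta)^+.\tag{2.7}$$

Fix a realization $(\xi,q)$ for which $Q(\cdot,q)$ is finite. Let $y$ and $y'$ solve (RP) with right-hand sides $\xi-w$ and $\xi-w-\delta$. Put $e=y-y'$, so that $We=\delta$. We claim that $h=We'$ for some $e'$ lying coordinatewise between $0$ and $e$.

The vectors $We'$ of this kind form a compact convex set. If $h$ is outside it, there is a row vector $a$ with

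$$ah>\sum_{i=1}^{\nu}(e_i\,aW_i)^+.\tag{2.8}$$

Decompose $a$ by Lemma 2.3 with respect to the columns of $W$. Both sides of (2.8) are additive over this decomposition, because no cancellation occurs in any $aW_i$. So (2.8) holds for one of the terms, and we may assume that $a$ is a multiple of a member of $\mathcal A$. The right side of (2.8) is at least $(aWe)^+=(a\delta)^+$. This contradicts (2.7) and proves the claim.

The vectors $y-e'$ and $y'+e'$ are nonnegative. They are feasible for (RP) with right-hand sides $\xi-w-h$ and $\xi-w-\delta+h$, and their total cost is $qy+qy'$. Thus

$$Q(\xi-w-h,q)+Q(\xi-w-\delta+h,q)\le Q(\xi-w,q)+Q(\xi-w-\delta,q).$$

Taking expectations and adding the linear terms gives (2.6). ∎

A first consequence is that the compactness hypothesis in [14, Theorem 2.6] is not needed.

**Theorem 2.7** Every feasible $C(\ell)$ has an optimal solution.

**Proof** Fix an optimal solution $x^*$ of (EDP), and let $x$ be feasible for $C(\ell)$. Among the feasible points of $C(\ell)$ with value at most $f(x)$, choose $x'$ nearest to $x^*$ in the 1-norm. By Lemma 2.3, write $x'-x^*=\sum_r z^r$ with at most $n$ conforming terms which are elementary for (2.4).

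Suppose some $z^r$ is supported in $\ell$. Then $x'-z^r$ is feasible for $C(\ell)$ and is nearer to $x^*$. Since $f(x^*+z^r)\ge f(x^*)$, Theorem 2.6 gives $f(x'-z^r)\le f(x')$. This contradicts the choice of $x'$.

So each $z^r$ has a coordinate $i\notin\ell$ with $0<|z^r_i|\le x^*_i$. As there are only finitely many elementary lines, $\|x'-x^*\|_1$ is bounded by a constant independent of $x$. The infimum of $C(\ell)$ may therefore be taken over a compact set, where it is attained. ∎

The second consequence is the separation property. It says that only the signs of a slope on $\mathcal E$ matter.

**Theorem 2.8** Let $\ell$ be a dual feasible basis, and let $\bar x$ solve $C(\ell)$, with $\bar w=T\bar x$ and slope $p$. Let $x^*$ solve (EDP), with $w^*=Tx^*$. Suppose that, for every $h\in\mathcal E$, the row vector $g$ satisfies $gh=0$ or $\operatorname{sign}gh=\operatorname{sign}ph$. Then

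$$gw^*\le g\bar w\le gw\qquad\text{for all }w\in\sigma_\ell.\tag{2.9}$$

If $\ell$ is not an optimal support and $\operatorname{sign}gh=\operatorname{sign}ph$ for all $h\in\mathcal E$, then $gw^*<g\bar w$.

**Proof** Let $w=Tx$ with $x$ feasible for $C(\ell)$. Decompose $x-\bar x=\sum_r z^r$ by Lemma 2.3 with respect to (2.4). Each $\bar x+z^r$ is feasible for $C(\ell)$, so $pTz^r\ge0$ by (2.2). Each $Tz^r$ is zero or a multiple of a member of $\mathcal E$. Hence $gTz^r\ge0$, and summation gives $g\bar w\le gw$.

Now decompose $x^*-\bar x=\sum_r z^r$ in the same way. By (2.3), Theorem 2.6 and the optimality of $x^*$,

$$pTz^r\le f(\bar x+z^r)-f(\bar x)\le f(x^*)-f(x^*-z^r)\le0.$$

Hence $gTz^r\le0$ for all $r$, and $gw^*\le g\bar w$.

If $\ell$ is not an optimal support, (2.3) gives $p(w^*-\bar w)\le f(x^*)-f(\bar x)<0$. Then $pTz^r<0$ for some $r$. If $g$ and $p$ have the same signs on $\mathcal E$, we also have $gTz^r<0$, and so $gw^*<g\bar w$. ∎

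**Remark 2.9** If (H3) fails, first delete the redundant equations of $Ax=b$. Then introduce variables $s_0,\dots,s_m\ge0$ with the equation $\sum_i s_i=0$, and replace $Tx$ by $Tx+(s_1,\dots,s_m)$. The new variables must vanish, so the problem is unchanged, and (H3) now holds. This adds one equation and $m+1$ variables, and multiplies a bound $\Delta\ge1$ on the subdeterminants by at most $m+1$. ∎

## 3. The Alternating Algorithms

Let $\mathcal H$ be the family of hyperplanes

$$\{w\mid gw=gTx\},\qquad g\in\mathcal N,\quad x\text{ a vertex of }X.$$

Call two points of $\mathbb R^m$ *equivalent* if, for each hyperplane in $\mathcal H$, they both lie on it or both lie strictly on the same side of it. Form a finite set $V_0$ by choosing one point of $T(X)$ from every equivalence class which meets $T(X)$. This set does not depend on $c$ or on the distribution.

A *centerpoint* of a nonempty finite set $V\subset\mathbb R^m$ is a point such that every closed halfspace containing it contains at least $|V|/(m+1)$ points of $V$. A centerpoint always exists [15], and it necessarily lies in the convex hull of $V$.

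**Algorithm 3.1** For $j=0,1,\dots$, as long as $V_j$ is nonempty, perform the following step.

1. Take a centerpoint $w^j$ of $V_j$. Solve $L(b,w^j)$ and let $\ell^j$ be any optimal basis.
2. Solve $C(\ell^j)$, obtaining $\bar x^j$, $\bar w^j=T\bar x^j$ and a slope $p^j$. Put
$$V_{j+1}=\{v\in V_j\mid p^jv<p^j\bar w^j\}.$$

Return a point of least value among the $\bar x^j$. ∎

**Remark 3.2** Qi's algorithm takes $w^{j+1}=\bar w^j$. Under degeneracy it must then search for a support which improves the objective. Algorithm 3.1 needs no such search. In contrast to Qi's algorithm, the values $f(\bar x^j)$ need not decrease. Also, our bound on $|V_0|$ is polynomial only for fixed $m$ and $k$, so the choice of $w^j$ can be costly. ∎

For the second algorithm, suppose that $B$ and $W$ are integral and that an integer $\Delta$ bounds the absolute values of their subdeterminants. If their entries are at most $U$ in absolute value, $\Delta=(dU)^d$ will do. The vectors $b$ and $c$ may be real. We use two known procedures.

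**Rounding** [6]. Given $p\in\mathbb R^m$ and an integer $N\ge2$, one can find $\hat p\in\mathbb Z^m$ with $\|\hat p\|_\infty\le2^{4m^3}N^{m(m+2)}$ such that

$$\operatorname{sign}\hat ph=\operatorname{sign}ph\qquad\text{for all }h\in\mathbb Z^m\text{ with }\|h\|_1\le N-1.$$

The number of arithmetic operations and comparisons is polynomial in $m$ and $\log N$. The result is stated in [6] for rational $p$. The procedure inspects $p$ only through signs of rational linear forms, so it applies to real $p$ as well.

**The ellipsoid method** [8, Section 3.2]. Let $d\ge2$, $R\ge1\ge\rho>0$ and $J\ge5d^2\ln(2dR/\rho)$. Started from the ball of radius $R$ about $0$ in $\mathbb R^d$, the central-cut method proposes rational points $u^0,u^1,\dots$. After proposing $u^j$, it receives a nonzero integer vector $\gamma^j$. After $J$ rounds, the set

$$\{u\mid \|u\|_2\le R,\ \gamma^ju\le\gamma^ju^j\text{ for }0\le j<J\}\tag{3.1}$$

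contains no ball of radius $\rho$. The work is polynomial in $d$, $J$ and the lengths of the $\gamma^j$.

Put

$$N=(m\Delta)^m+1,\qquad G=m\Delta\,2^{4m^3}N^{m(m+2)},$$

$$R=(dG)^{d+1},\qquad \rho=\frac1{dG},\qquad J=\lceil5d^2(d+3)\ln(dG)\rceil.$$

We write $\operatorname{pos}M$ for the cone generated by the columns of a matrix $M$.

**Algorithm 3.3** Run the ellipsoid method for $J$ rounds. From $u^j$, obtain $\gamma^j$ by the following step.

1. Solve $L(u^j)$. If it is infeasible, let $\gamma^j$ be a facet normal of $\operatorname{pos}B$ with $\gamma^jB\le0$ and $\gamma^ju^j>0$, and end the step. Otherwise let $\ell$ be any optimal basis.
2. If $C(\ell)$ is infeasible, let $e$ be a facet normal of $\operatorname{pos}A_\ell$ with $eA_\ell\ge0$ and $eb<0$. Put $\gamma^j=(e,0)$ and end the step.
3. Solve $C(\ell)$, obtaining $\bar x^j$ and a slope $p$. If $p=0$, return $\bar x^j$. Otherwise round $p$ to $\hat p$ and find an optimal basis $I\subset\ell$ of the linear program
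$$\min\{\hat pT_\ell x_\ell\mid A_\ell x_\ell=b,\ x_\ell\ge0\}.\tag{3.2}$$
Put $\hat\eta=\hat pT_IA_I^{-1}$ and $\gamma^j=|\det A_I|\,(-\hat\eta,\hat p)$.

The facet normals are scaled so that their entries are signed minors of $B$. After the last round, return a point of least value among the $\bar x^j$. ∎

**Remark 3.4** Either algorithm may be stopped as soon as $\bar x^j$ minimizes $(c+\theta T)x$ over $X$, where $\theta$ is the subgradient belonging to the slope. This test costs one linear program and implies that $\bar x^j$ is optimal. If $\phi$ is differentiable, it succeeds at the first optimal support. ∎

## 4. The Convergence Theorems

**Theorem 4.1 (Convergence Theorem)** Assume (H1)–(H3). Algorithm 3.1 is well defined and returns an optimal solution of (EDP) after at most

$$1+m^2(m+1)\big[(m+k)\ln n+m\ln(\alpha+1)\big]\tag{4.1}$$

steps, each of which solves one linear and one convex subprogram. Here $\alpha+1\le\nu^m$. For simple recourse the number of steps is at most

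$$1+m^2(m+1)(2m+k)\ln n.$$

**Proof** The set $T(X)$ is convex and contains $V_j$, so it contains $w^j$. Thus $L(b,w^j)$ is feasible and has an optimal basis $\ell^j$. Since $w^j\in\sigma_{\ell^j}$, the subprogram $C(\ell^j)$ is feasible. It is solvable by Theorem 2.7. Hence the algorithm is well defined.

We next count the steps. By (2.2), $p^jw^j\ge p^j\bar w^j$. So the set $\{v\mid p^jv\ge p^j\bar w^j\}$ is the whole space or a closed halfspace containing $w^j$. It follows that

$$|V_{j+1}|\le\Big(1-\frac1{m+1}\Big)|V_j|,$$

and there are at most $1+(m+1)\ln|V_0|$ steps.

The polyhedron $X$ has at most $n^k$ vertices. By Lemma 2.5, the number $H=|\mathcal H|$ satisfies

$$2H+1\le3\,n^{k+d(m-1)}(\alpha+1)^{(m-1)^2}\le n^{dm}(\alpha+1)^{m^2}.$$

The equivalence classes are the faces, of all dimensions, of an arrangement of $H$ hyperplanes in $\mathbb R^m$. Their number is at most $\sum_{i=0}^m2^i\binom Hi\le(2H+1)^m$. Therefore

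$$\ln|V_0|\le m^2\big[d\ln n+m\ln(\alpha+1)\big],$$

which gives (4.1). Complete recourse requires $\nu\ge2$, so $\alpha+1\le\nu^{m-1}+1\le\nu^m$. For simple recourse, $\alpha+1=m+1\le n$.

It remains to show that some $\ell^j$ is an optimal support. Fix an optimal solution $x^*$, and let $v^*$ be the point of $V_0$ equivalent to $w^*=Tx^*$. We claim that

$$p^jv^*<p^j\bar w^j\qquad\text{whenever }\ell^j\text{ is not an optimal support.}\tag{4.2}$$

Drop the index $j$. By (2.3), $p(w^*-\bar w)<0$. Use Lemma 2.3, with the forms given by $\mathcal E$, to write $p=\sum_r g^r$. Each $g^r$ is a nonzero multiple of a member of $\mathcal N$ and satisfies the hypothesis of Theorem 2.8.

By the second inequality in (2.9), $g^r\bar w$ is the minimum of $g^rTx$ over the feasible set of $C(\ell)$. That set is a face of the pointed polyhedron $X$, so the minimum is attained at a vertex of $X$. Consequently the hyperplane $\{w\mid g^rw=g^r\bar w\}$ belongs to $\mathcal H$. Since $v^*$ and $w^*$ are equivalent,

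$$\operatorname{sign}g^r(v^*-\bar w)=\operatorname{sign}g^r(w^*-\bar w)\qquad\text{for all }r.$$

By the first inequality in (2.9), none of these signs is positive. At least one is negative, because $p(w^*-\bar w)<0$. Summing over $r$ proves (4.2).

If no $\ell^j$ were an optimal support, (4.2) would keep $v^*$ in every $V_j$. This is impossible, since $V_j$ becomes empty. So one of the $\bar x^j$ is optimal, and hence so is the returned point. ∎

**Theorem 4.2** Assume (H1)–(H3), and let $B$ and $W$ be integral with subdeterminants at most $\Delta$ in absolute value. Algorithm 3.3 is well defined and returns an optimal solution of (EDP) after at most

$$J=O\big(m^3d^3\log(d\Delta)\big)$$

steps. Each step uses at most one convex subprogram, at most three linear programs, and a number of further arithmetic operations and comparisons polynomial in $n$ and $\log\Delta$.

**Proof** We first show that every step which does not return a point produces a nonzero integer vector $\gamma^j$ with

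$$\|\gamma^j\|_\infty\le G,\qquad\gamma^ju^j\ge0.\tag{4.3}$$

In part 1 of the step, a vertex of $\{\gamma\mid\gamma B\le0,\ \gamma u^j=1\}$ is orthogonal to $d-1$ independent columns of $B$. After scaling, it is the required normal, and its entries are at most $\Delta$ in absolute value.

In part 2, $A_\ell$ has rank $k$. The system $eA_\ell\ge0$, $eb=-1$ decides whether $C(\ell)$ is infeasible and supplies $e$ in the same way. We have $\gamma^jB_\ell\ge0$ and $u^j\in\operatorname{pos}B_\ell$, so (4.3) holds.

In part 3, $C(\ell)$ is solvable by Theorem 2.7. If $p=0$, then $\bar x^j$ is optimal by (2.3). Otherwise $\hat p\ne0$, because rounding preserves the signs of the coordinates. By Lemma 2.5, $\hat p$ and $p$ have the same signs on $\mathcal E$. Theorem 2.8 now shows that (3.2) has the optimal value $\hat pT\bar x^j$. Thus $I$ exists, and

$$\hat\eta A_\ell\le\hat pT_\ell,\qquad\hat\eta b=\hat pT\bar x^j.\tag{4.4}$$

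The first relation gives $\gamma^jB_\ell\ge0$, hence $\gamma^ju^j\ge0$. By Cramer's rule, each entry of $(\det A_I)\hat\eta$ is a sum of $m$ terms, each an entry of $\hat p$ times a signed minor of $B$. So $\gamma^j$ is integral and $\|\gamma^j\|_\infty\le m\Delta\|\hat p\|_\infty\le G$. This proves (4.3).

Suppose that all $J$ steps are completed and no optimal support is met. Let $x^*$ be optimal, and put $u^*=(b,Tx^*)$. A vector from part 2 satisfies $\gamma^ju^*=eb<0$. By (4.4) and the strict inequality in Theorem 2.8, a vector from part 3 satisfies

$$\gamma^ju^*=|\det A_I|\;\hat p\,(Tx^*-T\bar x^j)<0.$$

A vector from part 1 is negative throughout the interior of $\operatorname{pos}B$. Fix any basis $\ell_0$ and let $\mathbf 1$ be the vector of ones. For small $\varepsilon>0$, the point

$$u^*+\varepsilon B_{\ell_0}\mathbf 1\tag{4.5}$$

lies in that interior and satisfies $\gamma^ju<0$ for all $j$.

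By scaling, the system $\gamma^ju\le-1$, $0\le j<J$, is consistent. Cramer's rule, applied to a minimal face of its solution set, gives a solution $u^\circ$ with $\|u^\circ\|_\infty\le(dG)^d$. The ball of radius $\rho$ about $u^\circ$ lies in the initial ball. By (4.3), each of its points $u$ satisfies

$$\gamma^ju\le-1+\sqrt d\,G\rho\le0\le\gamma^ju^j\qquad\text{for all }j.$$

So the set (3.1) contains a ball of radius $\rho$. Since $2dR/\rho\le(dG)^{d+3}$, this contradicts the choice of $J$. Hence an optimal support is met, and the returned point is optimal.

Finally, $\log(dG)=O(m^3\log(d\Delta))$, which gives the order of $J$. Apart from the linear programs and the convex subprogram, a step consists of linear algebra, one rounding and one update of the ellipsoid. ∎

When $b$ is a small integer vector, the explicit dependence on $k$ becomes logarithmic.

**Corollary 4.3** Under the hypotheses of Theorem 4.2, suppose also that $b$ is integral. Then an optimal solution can be found in

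$$O\big(m^6\log(d\Delta)+m^3\log(1+\|b\|_\infty)\big)$$

steps of the kind used in Algorithm 3.3.

**Proof** Run the ellipsoid method in the variables $(t_1,t_2,w)\in\mathbb R^{m+2}$, with $u=(t_1b+t_2A_{\ell_0}\mathbf 1,\ w)$. The points (4.5) have this form. In the new variables, each $\gamma^j$ becomes an integer vector with entries at most $G'=kG\max(\|b\|_\infty,d\Delta)$ in absolute value. As long as no optimal support has been met, this vector is nonzero, since $\gamma^j$ is negative at (4.5). We may therefore stop and return the best point found if it vanishes. Now repeat the preceding proof with $m+2$ and $G'$ in place of $d$ and $G$ in the definitions of $R$, $\rho$ and $J$. ∎

**Remark 4.4** For $m=1$ and simple recourse, Theorem 4.1 gives $O(k\log n)$ steps. This order cannot be improved by any deterministic rule which, like ours, selects dual feasible bases and learns about the distribution only from the earlier solutions and slopes.

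Fix $k$. Amenta and Ziegler [1] construct $(k+1)$-polytopes with at most $n$ facets which have a planar projection with $\Omega(n^{\lfloor(k+1)/2\rfloor})$ vertices. Write such a polytope as $\{\zeta\mid\zeta B\le c\}$, in coordinates for which the projection is $(\zeta_1,\zeta_{k+1})$. By duality, for one of the two choices $b=\pm(1,0,\dots,0)$, the value of $L(b,w)$ is a function of $w$ with $K=\Omega(n^{\lfloor(k+1)/2\rfloor})$ linear pieces.

Mark one interior point of each piece. Take $\phi(w)=M|w-\xi|$, where $\xi$ is one of the marked points and $M$ exceeds the absolute values of the slopes of all pieces. Every cell lies within one piece, so it contains at most one marked point. If a cell does not contain $\xi$, the solution and the slope of its subprogram depend only on the side on which $\xi$ lies. Hence, for some $\xi$, the rule needs at least

$$\log_2K\ \ge\ \lfloor(k+1)/2\rfloor\log_2n-O_k(1)$$

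steps to meet an optimal support.

On the same instances, consider a run of Qi's algorithm which always selects dual feasible bases. Consecutive cells intersect, since both contain the current output. If the run starts in the first piece and $\xi$ lies in the last, it takes $\Omega(K)$ steps. ∎
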